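# The Diameter of Degree-Bounded Characteristic Imset Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal discovery with at most $k$ parents per node is a linear program over a face $\mathrm{CIM}_{n,k}$ of the characteristic imset polytope. For all $k\ge2$ we determine the diameter of this face up to an absolute additive constant. It is $\log_kn+\log_\lambda n+O(1)$, where $\lambda=k-1+\sqrt{(k-1)^2+1}$. The previous upper bound was $2n-2$. Any two connected DAGs are at bounded distance, already for $k=2$. For the family variable polytope the same formula holds with $2k-1$ in place of $\lambda$.

## 1. Introduction

A greedy search for causal structure can be read as a walk along the edges of a polytope, and such a search is commonly run with a bound on the number of parents. We ask how far apart two models can be on this polytope, and how the answer depends on the bound.

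Let $G$ be a directed acyclic graph (DAG) on $[n]=\{1,\dots,n\}$. Its *characteristic imset* $c_G$ has a coordinate for each $S\subseteq[n]$ with $|S|\ge2$. This coordinate is $1$ if some node of $S$ has all other nodes of $S$ as parents, and $0$ otherwise. Put
$$\mathrm{CIM}_{n,k}=\operatorname{conv}\big(c_G:\ G\text{ a DAG on }[n]\text{ with }|\mathrm{pa}_G(v)|\le k\text{ for all }v\big).$$
For $k\ge n-1$ this is the characteristic imset polytope $\mathrm{CIM}_n$ of Studený, Hemmecke and Lindner [9], on which the usual scores of causal discovery are affine functions. Linusson, Restadh and Solus [5] showed that several greedy algorithms are edge-walks on $\mathrm{CIM}_n$ or its faces. The degree-bounded polytopes were introduced by Coons, Hollering and Chakrabarty Paul [1], who study their facets. They are faces of $\mathrm{CIM}_n$ whose dimension is polynomial in $n$ for fixed $k$, and $\mathrm{CIM}_{n,1}$ is the forest polytope of the complete graph.

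Two DAGs are *neighbours* if their imsets span an edge. We write $d(G,H)$ for the distance from $c_G$ to $c_H$ in the vertex-edge graph of $\mathrm{CIM}_{n,k}$; the *diameter* is the largest such distance. Restadh [7] proved $\operatorname{diam}\mathrm{CIM}_n\le 2n-2$, by walks that give the same bound for every $\mathrm{CIM}_{n,k}$. He also observed that one step cannot simply add parents to several nodes, and suggested that the empty and the complete DAG are at distance $n-1$. This is the correct value if the order of the nodes is fixed, since the polytope is then a product of $n-1$ simplices, as shown by Xi and Yoshida [12]. The chordal graph polytope has diameter two [4], but the reason is that it is a pyramid with the complete graph as apex, and a degree bound excludes that graph.

In this paper we show that for all $n,k\ge2$,
$$\operatorname{diam}\mathrm{CIM}_{n,k}=\log_kn+\log_\lambda n+O(1),\qquad\lambda=k-1+\sqrt{(k-1)^2+1}.$$
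Here and below, $O(1)$ is bounded by a constant independent of both $n$ and $k$. With one parent the diameter is at least $n-1$. With two parents it drops to $\log_2n+\log_{1+\sqrt2}n+O(1)$. It stays bounded exactly when $\log n/\log k$ does, which includes $\mathrm{CIM}_n$ and refutes the suggestion above.

In Section 2.1 we prove that any two connected DAGs are at bounded distance. The diameter is therefore governed by how fast components can be joined. Section 2.2 joins isolated nodes at rate $k$ and larger components at rate $\lambda$, and Section 2.3 shows that both rates are optimal. In Section 2.4 we treat the family variable polytope, which has one vertex for each DAG. There $\lambda$ is replaced by the larger number $2k-1$. Thus, for fixed $k$, identifying Markov equivalent DAGs increases the diameter by an unbounded amount.

### 1.1. Background

DAGs have *nodes* and *arcs*, while polytopes have *vertices* and *edges*. Adjacency, triangles and components of a DAG refer to its skeleton. The *family* of $v$ is $\mathrm{fa}_G(v)=\mathrm{pa}_G(v)\cup\{v\}$. A set is *ancestral* if it contains the parents of all its nodes. A *v-structure* is an induced subgraph $y\to t\leftarrow p$. We write $G\approx H$ for Markov equivalence.

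**Theorem 1.1** ([9, 11]). *The following are equivalent: $G\approx H$; $G$ and $H$ have the same skeleton and v-structures; $c_G$ and $c_H$ agree on sets of size $2$ and $3$; $c_G=c_H$.*

Let $\sigma_{v,P}$ be the indicator vector of the sets $S$ with $v\in S\subseteq P\cup\{v\}$ and $|S|\ge2$. At most one node of a set can have all the others as parents, so
$$c_G=\sum_v\sigma_{v,\mathrm{pa}_G(v)}.\tag{1}$$
Equivalent DAGs have equivalent induced subgraphs. By (1), if $A$ is ancestral, then replacing $G|_A$ by an equivalent DAG does not change $c_G$.

**Theorem 1.2** ([5]; see also [10]). *Two DAGs that differ by the addition of one arc are neighbours.*

Fixing coordinates of a $0/1$-polytope to $0$ or $1$ defines a face. Hence, if $X$ is a union of components of a DAG, we may walk in a copy of $\mathrm{CIM}_{|X|,k}$ and leave the other components alone.

## 2. Diameter of the degree-bounded polytopes

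From now on $k\ge2$, and all DAGs have at most $k$ parents per node. We begin with a method for finding edges.

Given $G\not\approx H$, let $\Omega$ be the set of all DAGs whose imsets lie in the smallest face containing $c_G$ and $c_H$. The midpoint of $c_G$ and $c_H$ is in the relative interior of this face. So there is a random DAG $D$, taking every value in $\Omega$ with positive probability, such that
$$\mathbb E\,c_D=\tfrac12(c_G+c_H).$$
*Events* are subsets of $\Omega$.

**Lemma 2.1.**

*(a) If $c_G(S)=c_H(S)$, then $c_D(S)$ always has this value. Otherwise each value has probability $\frac12$.*

*(b) Two events of probability $\frac12$ are complementary if they are disjoint, and equal if one contains the other.*

*(c) If $G|_C$ and $H|_C$ each have exactly one source, then so does $D|_C$.*

*(d) If $c_G(S)=0$ and $c_H(S)=1$, then $G$ has a neighbour $D\in\Omega$ with $c_D(S)=1$.*

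*(e) If $D\approx H$ on an event of probability $\frac12$, then $G$ and $H$ are neighbours.*

*Proof.* Parts (a) and (b) follow from the full support of $D$. By (1), the number of sources of $D|_C$ is $|C|-\sum_{S\subseteq C,\,|S|\ge2}(-1)^{|S|}c_D(S)$. This number is at least $1$, which is the cluster inequality of [3, 8], and in (c) its mean is $1$. Part (d) holds because a vertex that does not maximize a linear function on a face has an improving edge in that face. In (e), the conditional mean of $c_D$ on the complementary event is the vertex $c_G$. So $D\approx G$ there, and the face has only two vertices. ∎

We use (a) and (b) without further mention. For a node $v$ define the events
$$E_v=\{\mathrm{pa}_D(v)=\mathrm{pa}_H(v)\},\qquad F_v=\{\mathrm{pa}_D(v)=\mathrm{pa}_G(v)\}.$$
Because of Markov equivalence, these events need not be determined by $c_D$. The next definition gives a case in which they are.

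**Definition 2.2.** A node $v$ is *pinned in $H$* if

- $\mathrm{pa}_H(v)$ is nonempty and differs from $\mathrm{pa}_G(v)$;
- every node of $\mathrm{pa}_H(v)$ is non-adjacent, in both $G$ and $H$, to some other node of $\mathrm{pa}_H(v)$; and
- no family of $G$ or $H$ properly contains $\mathrm{fa}_H(v)$.

Being *pinned in $G$* is defined symmetrically.

**Lemma 2.3.** *If $v$ is pinned in $H$, then $E_v=\{c_D(\mathrm{fa}_H(v))=1\}$, and this event has probability $\frac12$.*

*A node $v$ with at least two parents in $H$ is pinned in $H$ if some arc $z\to v$ of $H$ lies in no triangle of $H$, and the component of $z$ in $G$ contains no other node of $\mathrm{fa}_H(v)$.*

*Proof.* Suppose $c_D(\mathrm{fa}_H(v))=1$. Nodes adjacent in $D$ are adjacent in $G$ or $H$, so the node of $\mathrm{fa}_H(v)$ having all others as parents is $v$. Every family of $D$ is contained in a family of $G$ or $H$, so $\mathrm{fa}_D(v)=\mathrm{fa}_H(v)$. The converse is clear. Since $G\notin E_v$ and $H\in E_v$, the probability is $\frac12$.

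In the second statement, $z$ is adjacent to no other parent of $v$ in either graph. No family of $G$ contains both $z$ and $v$. A family of $H$ properly containing $\mathrm{fa}_H(v)$ would give a triangle through $z\to v$. ∎

### 2.1. Connected DAGs

**Theorem 2.4.** *If $G$ and $H$ are connected, then $d(G,H)\le101$.*

We have not tried to optimize the constant. The proof frees six nodes and uses them to pin the others. It needs three lemmas.

**Lemma 2.5.** *All arcs into a sink can be removed in at most four steps.*

*Proof.* Let $v$ be a sink of $G$ with parent set $P$. We may replace $G_0=G-v$ by any equivalent DAG. Choose this DAG and distinct nodes $w_1,\dots,w_j\in P$, with $j\ge0$ as large as possible, so that
$$\mathrm{pa}_{G_0}(w_i)=Q\cup\{w_1,\dots,w_{i-1}\}\quad\text{for all }i,\qquad Q=P\setminus\{w_1,\dots,w_j\}.$$
No $D_0\approx G_0$ has a node $q$ with family $Q$. Indeed, the smallest ancestral set $A\supseteq Q$ of $G_0$ contains no $w_i$. After replacing $G_0|_A$ by $D_0|_A$, the sequence $q,w_1,\dots,w_j$ would contradict the choice of $j$.

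Let $K$ be $G_0$ together with the node $v$ and the arcs from $Q$ to $v$. If $Q\ne\emptyset$, apply Lemma 2.1 to $K$ and to $G_0$ with $v$ isolated. We always have $D-v\approx G_0$. On the event $c_D(Q\cup\{v\})=1$, some node has family exactly $Q\cup\{v\}$, and by the last paragraph this node is $v$. So $D\approx K$ on this event, and the two DAGs are neighbours.

It remains to show $d(G,K)\le3$. This is clear for $j\le1$, so let $j\ge2$, $w=w_j$ and $W=\{w_1,\dots,w_{j-1}\}$. By (1), we may order $v,w_1,\dots,w_j$ arbitrarily, giving each node $Q$ and its predecessors as parents, without changing $c_G$. Put $v$ first and $w$ second, and delete $v\to w$. This gives a neighbour $G_1$ of $G$. Adding $v\to w$ to $K$ gives a neighbour $H_1$ of $K$.

Apply Lemma 2.1 to $G_1,H_1$, and let $E$ be the event that $v$ and $w$ are adjacent. Again $D-v\approx G_0$. For $x\in W$, both imsets are $1$ on $\{v,w,x\}$, so $v$ is adjacent to $x$ on $E^c$. Hence $D$ has the skeleton of $G_1$ on $E^c$. For $q\in Q$, the set $\{v,w,q\}$ is a triangle on $E$ and has $c_{G_1}=0$, so it has $c_D=0$ on $E^c$. Every other triple is a triangle of $G_1$ or has the same value in $c_{G_1}$ and $c_{H_1}$. Thus $D\approx G_1$ on $E^c$, and $G_1,H_1$ are neighbours. ∎

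An *arborescence* is a rooted tree directed away from its root. Given an arborescence $T$ and a triple $Z=(z_0,z_1,z_2)$ of further nodes, form $T^Z$ by adding arcs from $z_0$ to the nodes of even depth, from $z_1$ to the nodes of odd depth, and from $z_2$ to the root. Every node of $T$ then has two parents, and there are no triangles.

**Definition 2.6.** Let $X$ be disjoint from $Z$. A DAG $G$ is *$Z$-rooted on $X$* if $G|_X$ has a unique source $r$, and there is an arborescence $T$ on a subset of $X$, with root $r$, such that the nodes of $T$ have the same parents in $G$ as in $T^Z$. No other arc may meet $Z$ or join $X$ to its complement.

**Lemma 2.7.** *Suppose that $X$ is a component of $G$, that all other nodes are isolated, and that $Z$ is a triple of them. Then $G$ has a neighbour that is $Z$-rooted on $X$.*

*Proof.* Call a node of $X$ a *terminal* if it is a source or the middle node of a v-structure. Every other node of $X$ has a nonempty set of pairwise adjacent parents; select one of them. Following selected parents leads from each node to a first terminal. Let $R_t$ be the set of nodes leading to the terminal $t$, including $t$ itself. Then $t$ is the only source of $G|_{R_t}$.

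Define a digraph $J$ on the terminals, with an arc $s\to t$ whenever $G$ has a v-structure $y\to t\leftarrow p$ with $y\in R_s$. It is acyclic, since $s$ is then a proper ancestor of $t$ in $G$.

The digraph $J$ is also connected. We show, by induction on $v$ in a topological order, that for every arc $y\to v$ of $G$ the terminals of $y$ and $v$ lie in one component of $J$. If $v$ is not a terminal, let $y'$ be its selected parent. If $v$ is a terminal, choose $y'\to v$ lying in a v-structure, with $y'=y$ if possible. The assertion is evident for $y'\to v$. Moreover, $y'$ is equal or adjacent to $y$, and the induction hypothesis covers an arc between them.

Next we partition the terminals into blocks. Let $U_1$ consist of any node of $J$ and its descendants. The union of the blocks chosen so far will always be closed under descendants. If it is not all of $J$, some arc $s\to x_j$ enters it, and we let the next block $U_j$ consist of $s$ and its unused descendants. List each block $U_j$ as $b_1,\dots,b_l$ in a topological order of $J$, and append $b_{l+1}=x_j$ if $j>1$. Every entry but the first has a $J$-parent earlier in the list. The arcs $b_{i+1}\to b_i$ from all the lists form an arborescence $T$ on the terminals.

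Let $H$ be obtained from $G$ by giving the terminals their parents in $T^Z$. It is acyclic, because the terminals and $Z$ form an ancestral set. Every terminal is pinned in $H$ by Lemma 2.3. Also $H|_{R_t}=G|_{R_t}$, so Lemma 2.1(c) gives:
$$\text{on }E_t,\text{ every node of }R_t\text{ is reachable from }t\text{ in }D|_{R_t}.\tag{2}$$

We claim that the events $E_t$ coincide for all terminals. It is enough to prove this along each list. Suppose $E_{b_1}=\dots=E_{b_i}=E$, and let $t=b_{i+1}$. There is a v-structure $y\to t\leftarrow p$ of $G$ with $y\in R_s$ for some $s\in\{b_1,\dots,b_i\}$. Let $F$ be the event $c_D(\{y,t,p\})=1$.

On $F$ we have $y\to t\leftarrow p$ in $D$. Otherwise one of $y,p$ has the other two nodes as parents. Then $y$ and $p$ are adjacent in $H$ but not in $G$, so they are joined by an arc of $T$, say with head $h$. The event that they are adjacent has probability $\frac12$ and contains $E_h$, so it equals $E_h$. The node with the other two as parents must therefore be $h$. But on $E_h$ the node $h$ has only one parent in $X$.

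It follows that $F$ is disjoint from $E_t$. In particular $H\notin F$, so $F$ has probability $\frac12$. On $E$ there is a directed path $t\to b_i\to\dots\to s$, which continues to $y$ by (2). So $F$ is also disjoint from $E$. Hence $E_t=F^c=E$, proving the claim.

By Lemma 2.1(d), $G$ has a neighbour in this common event. By (2), that neighbour is $Z$-rooted on $X$. ∎

**Lemma 2.8.** *Let $G$ be $Z$-rooted on $X$, let $v_1,\dots,v_m$ be a topological order of $G|_X$, and let $\Pi$ be the path $v_m\to\dots\to v_1$. Let $Z'$ be a triple of isolated nodes disjoint from $Z$. Giving the nodes of $X$ their parents in $\Pi^{Z'}$ produces a neighbour $H$ of $G$.*

*This remains true if, for any indices $i<m$, the parent of $v_i$ in $Z'$ is replaced by between $1$ and $k-1$ other nodes, provided that all these new parents come from distinct components of $G$ that avoid $X\cup Z\cup Z'$.*

*Proof.* By Lemma 2.3, every $v_i$ is pinned in $H$, and every node with a $G$-parent in $Z$ is pinned in $G$. The latter nodes include $v_1$.

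The event $F_{v_1}$ is disjoint from $E_{v_1}$. It is also disjoint from $E_{v_i}$ for $i>1$, since otherwise $v_1$ and $v_i$ would both be sources of $D|_{\{v_1,\dots,v_i\}}$, contradicting Lemma 2.1(c). So all $E_{v_i}$ equal $E=F_{v_1}^c$.

For an arc $z\to v$ of $G$ with $z\in Z$, the event that $z$ and $v$ are adjacent equals $F_v$, which is disjoint from $E$. Thus on $E$ the nodes of $X$ have their $H$-parents, and no arc leaves $X$. Outside $X$, the graphs $D$ and $H$ induce equivalent DAGs. By (1), $D\approx H$ on $E$, and Lemma 2.1(e) applies. ∎

*Proof of Theorem 2.4.* For $n\le7$, deleting and adding single arcs takes at most $42$ steps. Let $n\ge8$.

A connected DAG with at least two nodes has a node that is not a cut node and has at most one child. Indeed, take an end block of the skeleton, and among its non-cut nodes take the last in a topological order. By Theorem 1.2 and Lemma 2.5, this node can be isolated in five steps. So in $30$ steps we isolate two triples $Z,Z'$ of nodes of $G$, leaving the set $X$ of other nodes connected.

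By Lemma 2.7, one more step reaches a DAG that is $Z$-rooted on $X$, say with root $r$. Let $S(r,Z)$ consist of the arcs from $r$ to all other nodes of $X$, together with $z_0\to r\leftarrow z_2$. This DAG is also $Z$-rooted, and every order of $X$ starting with $r$ is topological for it. By Lemma 2.8 the two rooted DAGs have a common neighbour. Eight deletions and additions turn $S(r,Z)$ into the star on $[n]$ directed away from $r$. Hence $G$, and likewise $H$, is within $41$ steps of such a star.

For two stars with centres $r\ne r'$, choose $Z,Z'$ anew, avoiding both centres. Let $\Pi$ be a path from $r'$ to $r$ through all nodes outside $Z\cup Z'$, and let $\bar\Pi$ be its reverse. By Lemma 2.8,
$$S(r,Z),\quad\Pi^{Z'},\quad\bar\Pi^{Z},\quad S(r',Z')$$
is an edge-walk. So the stars are at distance at most $8+3+8=19$, and $d(G,H)\le41+19+41$. ∎

### 2.2. Merging components

To *merge* some components of a DAG is to walk to a DAG in which their union is one component, while the other components keep their node sets.

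**Proposition 2.9.** *Any $\kappa$ components can be merged in at most $\log_k\kappa+O(1)$ steps. If each has at least two nodes, they can be merged in at most $\log_\lambda\kappa+O(1)$ steps.*

The last stage of the merging is handled by the following lemma.

**Lemma 2.10.** *A component $X$ can be merged with at most $k^2|X|$ given other components in $O(1)$ steps.*

*Proof.* Adding an arc from $X$ to a source of another component merges the two, so we may assume $|X|\ge14$. Use Theorem 2.4 to turn $X$ into a star. Detach two triples $Z,Z'$ of leaves and form $S(r,Z)$. The second part of Lemma 2.8 now attaches up to $(k-1)(|X|-7)\ge k|X|/4$ components in one step. Finally, reattach the isolated nodes of $Z\cup Z'$ by single arcs.

This round takes $O(1)$ steps. Unless it finishes the task, it multiplies the size of the component by at least $1+k/4\ge\sqrt k$. After six such rounds, a seventh can attach at least $k^4/4\ge k^2$ times the original $|X|$ components. ∎

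*Proof of Proposition 2.9.* Let $G_0$ be the given DAG. Choose a *representative* $u$ in each of the $\kappa$ components. For the second statement, which we call the *paired case*, also choose a node $u'$ adjacent to each representative $u$.

**The construction.** We define DAGs $B_t$ on sets $A_t\cup N_t$. The nodes of $A_t$ have exactly $k$ parents, and the nodes of $N_t$ are sources with one child. Some arcs are called *chords*, and the other arcs form an oriented tree $T_t$.

Let $A_1$ consist of one representative, whose parents in $B_1$ are a set $N_1$ of $k$ further representatives. We obtain $B_{t+1}$ as follows.

1. Discard the chords of $B_t$ and reverse all arcs of $T_t$.
2. In the paired case, for each $u\in N_t$ with its reversed arc $a\to u$, add the node $u'$ and the arcs $a\to u'\to u$. Declare $a\to u$ a chord.
3. Call the present node set $A_{t+1}$. Add unused representatives, each as a parent of one node, until every node of $A_{t+1}$ has $k$ parents. They form $N_{t+1}$.

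All out-degrees in $T_t$ are at most $k$, by induction, so the reversal respects the degree bound. We continue as long as there are enough representatives.

**The walk.** We find an edge-walk $G_0,G_1,\dots$ with the following properties.

- (i) The nodes of $A_t$ have the same parents in $G_t$ as in $B_t$.
- (ii) Every other arc of $G_t$ joins nodes that are adjacent in $G_0$.
- (iii) Nodes outside $A_t$ that are adjacent in $G_0$ are adjacent in $G_t$.

Put $A_0=\emptyset$. Given $G=G_t$, let $H$ arise by giving the nodes of $A_{t+1}$ their parents in $B_{t+1}$. The components of $G_0$ represented in $N_{t+1}$ are still components of $G$. Together with $A_{t+1}$ they form an ancestral set of $H$ that contains no directed cycle, so $H$ is a DAG. For $t=0$ the node of $A_1$ is pinned in $H$, and Lemma 2.1(d) gives $G_1$.

Let $t\ge1$. On $A_{t+1}\cup N_{t+1}$, the union of the skeletons of $G$ and $H$ consists of the tree $T_{t+1}$ and the chords of $B_t$ and $B_{t+1}$. Each chord closes a triangle $\{a,u',u\}$. No two of these triangles share an arc, so there are no other cycles. Consequently, in $B_t$ and in $B_{t+1}$, only the head of a chord has parents that are adjacent in this union, and it has just one such pair. The families in question have the largest possible size $k+1$, and every node of $A_{t+1}$ changes its parents. Hence all nodes of $A_t$ are pinned in $G$ and all nodes of $A_{t+1}$ are pinned in $H$, except for the heads of the respective chords when $k=2$.

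Consider an arc $x\to y$ of $T_t$. It is reversed in $H$, so $x$ and $y$ are always adjacent in $D$. At least one of them is pinned in $G$: if $y$ is not, then $x=y'$ is. Let $F$ be the corresponding event $F_x$ or $F_y$. On $F$ we have $x\to y$, whereas on $E_x$ and on $E_y$ we have $y\to x$. So $E_v=F^c$ for each $v\in\{x,y\}$ that is pinned in $H$. All nodes of $A_t$ are pinned in $H$, and $T_t|_{A_t}$ is connected. Therefore the events $E_v$ equal one event $E$ for all $v\in A_t\cup N_t$ pinned in $H$.

In the paired case, let $u\in N_t$ have the child $a$ in $T_t$. Then $a$ is pinned in $G$, and $F_a=E^c$. The nodes $u,u'$ are adjacent in both $G$ and $H$. So on $E_{u'}$ we have $a\to u'\to u$, which excludes the arc $u\to a$ required by $F_a$. Hence $E_{u'}=E$. If $k=2$, then on $E$ the node $u$ is a child of both $a$ and $u'$, and the degree bound leaves it no other parent.

Thus on $E$ all nodes of $A_{t+1}$ have their parents from $B_{t+1}$. By Lemma 2.1(d) we can choose a neighbour $G_{t+1}\in E$ of $G_t$, and it satisfies (i). The chords of $B_t$ are absent from it, since their ends lie in $A_{t+1}$. Properties (ii) and (iii) now follow from Lemma 2.1(a).

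**The count.** Put $a_t=|A_t|$, $n_t=|N_t|$ and $n_0=0$. Let $\varepsilon=1$ in the paired case and $\varepsilon=0$ otherwise. Counting the arcs of $B_t$ gives
$$n_t=(k-1)a_t+1-\varepsilon n_{t-1},\qquad a_{t+1}=a_t+(1+\varepsilon)n_t.$$
For $\varepsilon=0$ we get $n_t=k^t$. For $\varepsilon=1$ we get $n_{t+1}=2(k-1)n_t+n_{t-1}$. Since $\lambda^2=2(k-1)\lambda+1$, $n_1\ge1$ and $n_2=2k(k-1)\ge\lambda$, it follows that $n_t\ge\lambda^{t-1}$. So the construction ends at some $\tau\le\log_k\kappa$, respectively $\tau\le\log_\lambda\kappa+1$.

If the construction cannot start, then $\kappa\le k$ and Lemma 2.10 applies directly. Otherwise let $X$ be the component of $G_\tau$ containing $T_\tau$. By (iii) it contains $A_{\tau+1}$, so fewer than $k|X|$ representatives are unused. An adjacency lost in a step belongs to a chord or to an arc into a node that joins $A_t$ in that step. So at most $ka_\tau\le k|X|$ adjacencies of $G_0$ have been lost, and at most that many pieces of the used components lie outside $X$. There remain at most $2k|X|\le k^2|X|$ components to be merged with $X$, and Lemma 2.10 finishes the proof. ∎

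**Example 2.11.** For $k=2$, successive steps attach $2,4,8,16,32,\dots$ components. In the paired case they attach $2,4,10,24,58,\dots$ components. These are twice the Pell numbers, whose growth rate is $1+\sqrt2$.

Write $\kappa(G)$ for the number of components of $G$.

**Proposition 2.12.** *For all DAGs $G$ and $H$,*
$$d(G,H)\le\log_k\kappa(G)+\log_k\kappa(H)+O(1)\quad\text{and}\quad d(G,H)\le\log_kn+\log_\lambda n+O(1).$$

*Proof.* The first bound follows from Proposition 2.9 and Theorem 2.4.

For the second, we may discard the nodes that are isolated in both DAGs. Then in one of them, say $H$, at least half of the nodes are not isolated. Merge the components of $H$ with at least two nodes in at most $\log_\lambda n+O(1)$ steps, and add the isolated nodes by Lemma 2.10. Merge all components of $G$ in at most $\log_kn+O(1)$ steps, and apply Theorem 2.4. ∎

**Corollary 2.13.** *The average distance between two vertices of $\mathrm{CIM}_{n,k}$ is $O(1)$.*

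*Proof.* We adapt the double counting of bridges from [6]. Let $p_j$ be the proportion of equivalence classes with $j$ components. In a fixed DAG from such a class, choose a source in each component. Adding an arc to a chosen source from another component gives at least $(j-1)n/2$ different skeletons. The resulting class and the added bridge determine the original class, and a graph has fewer than $n$ bridges. Hence $(j-1)p_j\le2p_{j-1}$. Summing over $j$, the average of $\kappa-1$ is at most $2$. Since $\log_k\kappa\le\kappa-1$, Proposition 2.12 applies. ∎

### 2.3. The lower bound

**Proposition 2.14.** *Let $M$ consist of $\lfloor n/2\rfloor$ disjoint arcs. The distance from the empty DAG to $M$ is at least $\log_kn+\log_\lambda n-8$.*

For DAGs $G,H$ and $Y\subseteq[n]$, let $G^Y$ be the digraph in which the nodes of $Y$ have their $H$-parents and the other nodes have their $G$-parents. Our first lemma extends the parallelogram argument of [7], called the rhombus criterion in [4].

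**Lemma 2.15.** *Let $G$ and $H$ be neighbours, and let $Y_1,\dots,Y_r$ partition $[n]$ so that every $G^{Y_i}$ is acyclic. Then one $G^{Y_i}$ is equivalent to $H$, and the others are equivalent to $G$.*

*Proof.* By (1), $c_H-c_G=\sum_i(c_{G^{Y_i}}-c_G)$. Apply a linear function that is maximized exactly on the edge. The left side gives $0$ and no term on the right is positive. So every $c_{G^{Y_i}}$ is $c_G$ or $c_H$, and the identity shows that exactly one is $c_H$. ∎

Put $\rho(G)=n-\kappa(G)$.

**Lemma 2.16.** *If $G$ and $H$ are neighbours, then $H\approx G^X$ for some component $X$ of $G$. Moreover,*
$$\rho(G)-|X|\le\rho(H)\le k(\rho(G)+1).$$

*Proof.* For every component $X$ of $G$, the complement of $X$ is ancestral in $G^X$, so $G^X$ is acyclic. Apply Lemma 2.15. Deleting the arcs in $X$ lowers $\rho$ by $|X|-1$, and adding the new arcs raises it by at most $k|X|$. Finally, $|X|\le\rho(G)+1$. ∎

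This proof also works for $k=1$, where it gives $\operatorname{diam}\mathrm{CIM}_{n,1}\ge n-1$.

Lemma 2.16 controls walks starting at the empty DAG. For walks starting at $M$ we use
$$\mu(G)=2+\sum_C\max(|C|-2,0),$$
where the sum is over the components of $G$. Every component has at most $\mu(G)$ nodes.

A *tail* is an ancestral pair $\{u,l\}$ of adjacent nodes in which $l$, the *leaf*, is adjacent to no other node. Reversing the arc of a tail gives an equivalent DAG. We will see that this freedom costs one parent per tail in the next step.

Call $f$ *admissible* for $G$ if $f=0$, or if some component with at least three nodes contains $f$ disjoint tails. No arc joins two disjoint tails, so such a component has at least $2f+1$ nodes. Put $\beta=2/(\lambda+1)$ and $\gamma=2-\beta$. Then
$$\gamma=\lambda\beta,\qquad1+(k-1)\gamma=\lambda,\qquad\gamma\ge\sqrt2.$$

**Lemma 2.17.** *Let $G$ and $H$ be neighbours, and let $f$ be admissible for $G$. After replacing $H$ by an equivalent DAG, there is an $f'$ admissible for $H$ such that*
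$$\mu(H)-\beta f'\le\lambda\big(\mu(G)-\beta f\big)+2\gamma.$$

*Proof.* Direct each of the $f$ tails away from its leaf. By Lemma 2.16 we may assume $H=G^X$ for a component $X$ of $G$. Let $g\in\{0,f\}$ be the number of these tails that lie in $X$, and let $L$ be the set of their leaves.

Let $\Gamma$ be the undirected graph on $X$ formed by the arcs of $H|_X$ that do not start in $L$. For a component $Y$ of $\Gamma$, the set $Y\cup L\cup([n]\setminus X)$ is ancestral in $G^Y$ and induces a subgraph of $H$, because the nodes of $L$ are sources of $G$. So $G^Y$ is acyclic. Apply Lemma 2.15 to the components of $\Gamma$ and the set $[n]\setminus X$. We may then replace $H$ by $G^Y$ for one component $Y$ of $\Gamma$.

Let $e$ be the number of arcs of $H$ that enter $X$. They all end in $Y$. We claim that we can arrange
$$e\le(k-1)|X|+1-g.\tag{3}$$

Suppose first that some $l\in L$ is a sink of $H$ with $k$ parents. Reverse its tail in $G$, so that $l$ is a sink of both DAGs. Then Lemma 2.15 applies to $\{l\}$ and its complement. Since $k\ge2$, the skeleton of $G^{\{l\}}$ differs from that of $G$, and so $G^{\{l\}}\approx H$. Replace $H$ by this DAG and $Y$ by $\{l\}$. Now $e\le k$, and (3) holds because $|X|\ge g+1$.

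Otherwise, let $e_1$ be the number of arcs of $H$ from $L$ to $Y$, and let $e_2$ be the number of nodes of $Y$ with fewer than $k$ parents in $H$. At least $|Y|-1$ of the arcs ending in $Y$ belong to $\Gamma$, so
$$e\le(k-1)|Y|+1-e_1-e_2\le(k-1)|X|+1-|X\setminus Y|-e_1-e_2.$$
Each of the $g$ tails contributes to one of the last three terms. This is clear if the tail is not contained in $Y$. If it is, then every child of its leaf lies in $Y$, and a leaf without children has fewer than $k$ parents. This proves (3).

In both cases $H$ agrees with $G$ outside $X$, and the $e$ arcs end in one component of $H$. Let $f'$ be the number of two-node components of $G$ from which exactly one of these arcs starts. These components are tails of $H$, so $f'$ is admissible for $H$.

Let $b$ be the number of components of $G$, other than $X$, with at least three nodes. Splitting a component does not increase $\mu$, and joining a component $C$ to another increases $\mu$ by at most $\min(|C|,2)$. Summing over the components from which the $e$ arcs start gives
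$$\mu(H)\le\mu(G)+e+f'+b.\tag{4}$$

The components other than $X$ contribute at least $b+f-g-1$ to $\mu(G)$. Indeed, each of the $b$ components contributes at least $1$, and if one of them contains the tails, it contributes at least $2f-1\ge f$. Hence $\mu(G)\ge|X|+b+f-g-1$, and also $\mu(G)\ge|X|$. With (3) this gives
$$e+b\le(k-1)\mu(G)+2-f.\tag{5}$$
Since $f'\le e$ and $\beta<1$, inequalities (4) and (5) yield
$$\mu(H)-\beta f'\le\mu(G)+\gamma(e+b)\le\lambda\mu(G)-\gamma f+2\gamma.$$
As $\gamma=\lambda\beta$, this is the assertion. ∎

*Proof of Proposition 2.14.* The bound is negative for $n\le14$, so let $n>14$. Consider a walk of length $\ell$ between the empty DAG and $M$. By Lemma 2.16, after $t$ steps from the empty DAG we have
$$\rho+1\le1+k+\dots+k^t\le2k^t.$$

From the other end, start with $\mu(M)=2$ and $f=0$, and apply Lemma 2.17 repeatedly. Since $\gamma+1\le\lambda$, each step multiplies $\mu-\beta f+2$ by at most $\lambda$. Also $\mu\ge2f$, so $\mu-\beta f\ge\gamma\mu/2\ge\mu/\sqrt2$. Hence $\mu\le6\lambda^j$ after $j$ steps. By Lemma 2.16, after $s$ steps from $M$ we have
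$$\rho\ge\lfloor n/2\rfloor-\sum_{j<s}6\lambda^j\ge\lfloor n/2\rfloor-5\lambda^s.$$

So $2k^t+5\lambda^s\ge n/2$ whenever $s+t=\ell$. In particular, we cannot have both $k^t<n/14$ and $\lambda^s<n/14$. Therefore
$$\ell\ge\lceil\log_k(n/14)\rceil+\lceil\log_\lambda(n/14)\rceil-1.$$
The result follows from $\log_k14+\log_\lambda14<7$. ∎

Propositions 2.12 and 2.14 together give our main result.

**Theorem 2.18.** *There is an absolute constant $C$ such that, for all $n,k\ge2$ and $\lambda=k-1+\sqrt{(k-1)^2+1}$,*
$$\log_kn+\log_\lambda n-8\ \le\ \operatorname{diam}\mathrm{CIM}_{n,k}\ \le\ \log_kn+\log_\lambda n+C.$$

### 2.4. The family variable polytope

Integer programming methods for causal discovery [2, 3] encode a DAG by the vector $\eta_G$, where $\eta_G(v,P)=1$ if $\mathrm{pa}_G(v)=P$ and $\eta_G(v,P)=0$ otherwise. Let $\mathrm{FV}_{n,k}$ be the convex hull of these vectors over all DAGs with at most $k$ parents per node. By (1), $\mathrm{CIM}_{n,k}$ is a linear image of $\mathrm{FV}_{n,k}$.

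**Theorem 2.19.** *For all $n,k\ge2$, we have $\operatorname{diam}\mathrm{FV}_{n,k}=\log_kn+\log_{2k-1}n+O(1)$.*

*Proof.* We start with the lower bound. Lemmas 2.15 and 2.16 hold with $\eta$ in place of $c$ and equality in place of $\approx$. For $f=0$ the proof of Lemma 2.17 reverses no tails, so (4) and (5) hold as well. They give
$$\mu(H)\le\mu(G)+2(e+b)\le(2k-1)\mu(G)+4.$$
Thus $\mu\le4(2k-1)^j$ after $j$ steps from $M$. The proof of Proposition 2.14 now applies with $2k-1$ in place of $\lambda$.

For the upper bound, define $\Omega$ and $D$ from the smallest face of $\mathrm{FV}_{n,k}$ containing $\eta_G$ and $\eta_H$. The mean of $c_D$ is unchanged, so Lemma 2.1(a)–(d) and Lemma 2.3 still hold. Lemma 2.1(e) holds with equality in place of $\approx$. In addition, every node of $D$ now has its parents from $G$ or from $H$. If these parent sets differ, then $E_v$ and $F_v$ are complementary events of probability $\frac12$.

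In particular, changing a single parent set is one step, which replaces Theorem 1.2 and Lemma 2.5. The proof of Lemma 2.7 is unchanged, and in Lemma 2.8 we have $D=H$ on $E$. So Theorem 2.4, Lemma 2.10 and the first statement of Proposition 2.9 hold for $\mathrm{FV}_{n,k}$.

The paired case can now be done without chords. Choose each pair so that $u'\to u$ is an arc of $G_0$, and add this arc to the tree $T_t$ when $u$ is attached. Let $A_{t+1}$ be the node set of $T_t$. Obtain $G_{t+1}$ from $G_t$ by giving these nodes their parents in the reverse of $T_t$, filled up to $k$ with unused representatives. This is a DAG, as before.

For each arc $x\to y$ of $T_t$, the events $E_x$ and $F_y$ are disjoint, so $E_x=E_y$. Hence $D=G_{t+1}$ on an event of probability $\frac12$, and $G_t,G_{t+1}$ are neighbours. The numbers $n_t$ of attached components satisfy $n_t=(k-1)a_t+1$ and $a_{t+1}=a_t+2n_t$, so $n_{t+1}=(2k-1)n_t$. The last paragraph of the proof of Proposition 2.9 and the proof of Proposition 2.12 then apply with $2k-1$ in place of $\lambda$. ∎

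## 3. Discussion

Two parents per node are enough to put all connected models within bounded distance of each other. Large distances on $\mathrm{CIM}_{n,k}$ require many components, and the empty DAG and a maximum matching are extremal up to an additive constant. The difference between Theorems 2.18 and 2.19 comes from a single feature of Markov equivalence, namely that the direction of a tail cannot be read from the imset.

Our walks need not be monotone for a given score, and no logarithmic bound holds for monotone walks. The DAGs without v-structures whose skeleton lies in a fixed Hamiltonian path form a face of $\mathrm{CIM}_{n,k}$ that is a cube of dimension $n-1$. Take a linear function maximized exactly on this face and add a small reward for each arc. Then every improving walk from the empty DAG to the optimum has $n-1$ steps.

The additive constant in our upper bound is large, and the exact diameter is open even for $k=2$. It would also be interesting to impose a degree bound together with a graph of permitted adjacencies, as hybrid algorithms do. Lemmas 2.15–2.17 hold on these faces too, but our walks use arcs that may not be permitted there.
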